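# The critical rank of a spiked Fisher matrix: exact minimax detection of a divergent number of spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Gaussian samples of sizes $T$ and $n$ are observed in dimension $p$, and equality of their unknown covariance matrices is tested against a nonnegative difference of rank $q$. It is customary to keep only the eigenvalues of the Fisher matrix. When $p/(n+T)\to\gamma<1$ and $q/p\to\kappa$, we prove that this reduction loses no minimax power, whatever the spikes, if and only if $\kappa+\gamma\le1$. For weak spikes of any rank we find the exact minimax power over all tests. It is determined by a least concave majorant and attained by combining nested Pillai traces. When $p\ge n+T$ the eigenvalues carry no information, yet $q$ spikes of size $h$ are detectable exactly when $\min(h,1)(q+n+T-p)_+^{3/2}\gg(n+T)^{1/2}$.

**Keywords:** Fisher matrix, Hunt–Stein theorem, Minimax test, Phase transition, Spiked population model.

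## 1 Introduction

Random matrix theory provides limiting laws for the statistics of multivariate analysis when the dimension is comparable with the sample sizes. The statistics themselves are usually inherited from the fixed-dimensional theory. Whether they remain the right ones is a separate question.

A basic example is the two-sample problem
$$H_0:\Sigma_1=\Sigma_2\qquad\text{vs.}\qquad H_1:\Sigma_1=\Sigma_2+\Delta,\tag{1.1}$$
where $\Delta\succeq0$ has rank $q$ and $\Sigma_2$ is unknown. The standard tests use the eigenvalues of the Fisher matrix $\mathbf F=\mathbf S_2^{-1}\mathbf S_1$, built from samples of sizes $T$ and $n$. Wachter [22] found their limiting distribution under $H_0$. For fixed $q$, the phase transition and the fluctuations of the outliers were obtained in [5, 12, 23]. Motivated by (1.1), Xie, Zeng and Zhu [24] treated $q=o(n^{1/6})$ divergent spikes.

These results do not say how well any test can do when $q$ diverges. The closest work is that of Johnstone and Onatski [13], who computed the power envelope for $q=1$ among tests based on the eigenvalues. Onatski, Moreira and Hallin [16] treated fixed $q$ in the one-sample problem.

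In the one-sample problem the restriction to eigenvalues is harmless, because the invariance group is compact. In (1.1) the group is $GL(p)$, to which the Hunt–Stein theorem does not apply. Stein showed in fixed dimension that procedures invariant only under triangular matrices can do better; see [8, 10]. Giri and Kiefer [9] and Schwartz [21], on the other hand, proved local minimaxity of several fully invariant tests in fixed dimension.

We show that in high dimension these two behaviours are separated by the rank
$$q_c=p\Big(1-\frac{p}{n+T}\Big).$$
Up to $q_c$, no test improves on the eigenvalues of $\mathbf F$, for any configuration of spikes. Beyond $q_c$, there are alternatives against which every eigenvalue test is strictly suboptimal, and we find the optimal test and its power.

The approach is to study the Pillai traces of the first $k$ variables for all $k$ at once. Under $H_0$ they behave like a Brownian bridge. Under $H_1$ they acquire a drift lying above an explicit obstacle. We show that the drift of least energy above this obstacle is produced by a prior on $H_1$, and that under this prior the data contain nothing else of use. Spikes that do not tend to zero need a second prior, which hides their directions at a bounded cost in entropy.

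Section 2 states the results and Section 3 proves them. Section 4 contains the technical lemmas.

## 2 Main results

### 2.1 Notations and assumptions

Put $N=T+n$, $s=T/N$ and $\gamma=p/N$. In limit statements and in conditions such as $\gamma<1$, the letters $s,\gamma$ denote limits as $N\to\infty$.

**Assumption 1.** The $p\times N$ data matrix $X$ has independent columns. The first $T$ are $\mathcal N(0,\Sigma_1)$ and the others are $\mathcal N(0,\Sigma_2)$, with $\Sigma_1,\Sigma_2\succ0$. The ratio $s$ has a limit in $(0,1)$.

**Assumption 2.** The ratio $\gamma$ has a limit in $(0,\infty)$.

Let $\mathbf h=(h_1\ge\dots\ge h_p\ge0)$, which may depend on $N$. The alternative $H_1(\mathbf h)$ consists of all pairs with $\operatorname{spec}(\Sigma_2^{-1}\Sigma_1)=\{1+h_i\}$. For $\alpha\in(0,1)$, the minimax power is
$$\beta_*(\mathbf h)=\sup_\phi\ \inf_{H_1(\mathbf h)}\mathbb E\,\phi(X),$$
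where $\phi$ ranges over all tests of level $\alpha$ for $H_0$.

A *frame* is a matrix with orthonormal columns. Let $Q$ be the $N\times(p\wedge N)$ frame obtained by applying Gram–Schmidt to the rows of $X$, and let $\Pi_k$ project onto the span of the first $k$ rows. Define
$$P=\operatorname{diag}(I_T,0_n),\qquad A=P-sI_N,\qquad B=Q^\top PQ,\qquad V_k=\operatorname{tr}(A\Pi_k).$$
Thus $V_k$ is the centred Pillai trace of the first $k$ variables.

If $\mathbf F$ has eigenvalues $\hat\lambda_i$, then $B$ has eigenvalues $T\hat\lambda_i/(T\hat\lambda_i+n)$. The matrix $B$ is also defined when $\mathbf S_2$ is singular. We write $\beta_F(\mathbf h)$ for the minimax power among tests based on its eigenvalues.

Put $\theta_i=h_i/(1+sh_i)$. For $p<N$, put
$$b=\sqrt{\frac{s(1-s)(1-\gamma)}{\gamma}},\qquad\delta_i=b\theta_i,\qquad\sigma_F^2=\sum_{k\ge1}\frac1{2k}\Big(\sum_i\delta_i^k\Big)^2.$$
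Then $\sigma_F^2=-\frac12\sum_{i,j}\log(1-\delta_i\delta_j)$ if $\delta_1<1$, and $\sigma_F=\infty$ otherwise. Finally, $\Phi$ is the standard normal distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $C$ denotes a constant.

### 2.2 Exact minimax power for weak spikes of any rank

Let $t_k$ be the sum of the $k$ smallest $\theta_i$. Let $f$ be the least concave majorant on $\{0,\dots,N\}$ of the *obstacle*
$$k\mapsto(N-k)\,t_k\,\mathbf 1_{\{k\le p\}}.$$
Define
$$m_j=f_j-f_{j-1},\qquad w_k=m_k-m_{k+1},\qquad\sigma_*^2=\frac{s(1-s)}{2N}\sum_{j=1}^Nm_j^2.$$

**Theorem 2.1.** *Let Assumptions 1 and 2 hold. Suppose either (a) $\gamma<1$ and $h_1\to0$, or (b) $h_1=O(1/N)$. Then*
$$\beta_*(\mathbf h)=\Phi(\sigma_*-z_\alpha)+o(1).$$
*In case (a) we also have $\beta_F(\mathbf h)=\Phi(\sigma_F-z_\alpha)+o(1)$. If in that case $\sigma_*$ stays bounded away from $0$ and $\infty$, the minimax power is attained by rejecting when*
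$$Y=\frac12\sum_{k\le p}w_kV_k>z_\alpha\sigma_*.$$

### 2.3 The critical rank

**Theorem 2.2.** *Let Assumptions 1 and 2 hold with $\gamma<1$, and let $q/p\to\kappa\in[0,1]$.*

*(i) If $\kappa+\gamma\le1$, then uniformly over all $\mathbf h$ with at most $q$ nonzero entries,*
$$\beta_*(\mathbf h)=\beta_F(\mathbf h)+o(1)=\Phi(\sigma_F-z_\alpha)+o(1).$$

*(ii) If $\kappa+\gamma>1$, take $q$ spikes equal to $h$, where $qh$ has a limit in $(0,\infty)$. Then $\lim\beta_*>\lim\beta_F$. More precisely,*
$$\frac{\sigma_*^2}{\sigma_F^2}\to1+\frac{e^3(4\gamma-3e)}{3\kappa^2\gamma^2(1-\gamma)},\qquad e:=\gamma-\sqrt{\gamma(1-\kappa)}>0.\tag{2.1}$$

**Remark 2.1.** Part (i) makes no assumption on the sizes, gaps or multiplicities of the spikes. For $q=1$, $\Phi(\sigma_F-z_\alpha)$ is the eigenvalue envelope of [13]. When $\lim p/n<1$, the equation $\delta_1=1$ is the phase transition of [5, 23]. The content of the theorem is that no other test does better up to the rank $q_c$, and that this rank is sharp.

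**Remark 2.2.** In part (ii), the optimal statistic is asymptotically proportional to
$$\sum_{j\le p}\Big(N+p-2\max\big\{j,\sqrt{N(p-q)}\big\}\Big)(B_{jj}-s),$$
which does not depend on $h$. For $q=p$ these are, up to an additive $1$, the numbers $N+p+1-2j$ of James and Stein [10], and the limit in (2.1) is $1+\gamma^2/\{3(1-\gamma)\}$. For example, take $\gamma=0.9$ and $\alpha=0.05$. Where the best eigenvalue test has limiting power $0.50$, this test has limiting power $0.94$.

### 2.4 More variables than observations

If $p\ge N$, the spectrum of $B$ is deterministic, so $\beta_F=\alpha$. Detection is nevertheless possible.

**Theorem 2.3.** *Let Assumption 1 hold and let $p\ge N$. Take $q$ spikes equal to $h$, of arbitrary size, and put*
$$q_0=(q+N-p)_+,\qquad\varrho=\min(h,1)\,q_0^{3/2}N^{-1/2}.$$
*Then $\beta_*\to1$ if and only if $\varrho\to\infty$. If $\varrho\to0$, then $\beta_*\to\alpha$.*

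**Remark 2.3.** In particular, divergent equal spikes are detectable exactly when $q-(p-N)\gg N^{1/3}$. We do not determine the exact power in this window. Nor do we determine it when the rank exceeds $q_c$ and some spikes do not tend to zero.

## 3 Proofs of the theorems

For Theorems 2.1 and 2.2 we first compute the power of an explicit test. We then construct a prior whose likelihood ratio, after truncation, has the matching second moment, and apply Lemma 4.1. This scheme comes from Janson [11]; see [2, 17] for its use, and for conditioning arguments, in spiked models. The lemmas are proved in Section 4. We pass freely to subsequences along which bounded quantities converge.

Two reductions are used throughout.

First, the problem is invariant under left multiplication by lower triangular matrices with positive diagonal, and $Q$ is a maximal invariant. This group is amenable. By the Hunt–Stein theorem [3], every test can therefore be replaced by a function of $Q$ with no larger size and no smaller minimal power. Under $H_0$, $Q$ has the Haar law. Hence, for every prior on $H_1(\mathbf h)$,
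$$\beta_*(\mathbf h)\le\text{the Neyman–Pearson power based on }Q\text{ against that prior}.\tag{3.1}$$
For $p\le N$ write $X=LQ^\top$ with $L$ lower triangular. If $X$ is standard Gaussian, then $L$ is a *Bartlett factor*: it is independent of $Q$ and has independent entries, with $L_{jj}^2\sim\chi^2_{N-j+1}$ and $L_{ij}\sim\mathcal N(0,1)$ for $i>j$.

Second, a triangular transformation makes $s\Sigma_1+(1-s)\Sigma_2=I$. Then $X$ has the law
$$\mathbb P_\Theta=\mathcal N(0,I+\Theta\otimes A),\qquad\Theta=\Sigma_1-\Sigma_2,$$
and $H_1(\mathbf h)$ says exactly that $\Theta$ has eigenvalues $\theta_i$. We write $\Theta_k$ for its leading $k\times k$ block.

**Proof of Theorem 2.1.** Put $\tau=t_{p\wedge N}$. The linear function $(N-k)\tau$ dominates the obstacle. So $f_k\le(N-k)\tau$, with equality for $k\ge p\wedge N$. Also $w_k\ge0$, and $w_k=0$ unless $k\le p$ and $f_k=(N-k)t_k$. For any $g$ above the obstacle with $g_0=g_N=0$, summation by parts gives
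$$\sum_jm_j(g_j-g_{j-1})=\sum_kw_kg_k\ge\sum_kw_kf_k=\sum_jm_j^2.\tag{3.2}$$
In particular, $f$ minimizes the energy $\sum_j(g_j-g_{j-1})^2$ among such $g$.

If $\tau\to\infty$, we are in case (a). Both $\sigma_*^2$ and $\sigma_F^2$ are then at least $b^2\tau^2/2$, and Lemma 4.3(c) finishes the proof. So assume that $\tau$ is bounded. The slopes are then bounded, because
$$-\tau\le m_j\le m_1=\max_{1\le k\le p\wedge N}\frac{(N-k)t_k}{k}\le\frac{N\tau}{p\wedge N}.$$

*Step 1: the test.* Suppose first that $\gamma<1$. Under $H_0$, complete $Q$ to a Haar orthogonal matrix. Then $Y=\frac12\operatorname{tr}\{\operatorname{diag}(m)Q^\top AQ\}$, which is asymptotically $\mathcal N(0,\sigma_*^2)$ by Lemma 4.2(a).

Since $\sum_kw_k=O(1)$, Lemma 4.3(b) shows that under $\mathbb P_\Theta$ the statistic equals a null copy plus
$$\frac{s(1-s)}{2N}\sum_kw_k(N-k)\operatorname{tr}\Theta_k+o_p(1).$$
Ky Fan's inequality $\operatorname{tr}\Theta_k\ge t_k$ and (3.2) make this shift at least $\sigma_*^2+o_p(1)$. This holds for every sequence $\Theta$, so
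$$\beta_*\ge\Phi(\sigma_*-z_\alpha)-o(1).\tag{3.3}$$

If $\gamma\ge1$, apply the same argument to the first $\lfloor(1-\varepsilon)N\rfloor$ variables, with the obstacle cut off there. The omitted part of the obstacle lies below a tent with slopes $\pm\tau$ and width $2\varepsilon N+O(1)$. The energy of a maximum of two functions is at most the sum of their energies. So the cutoff lowers $\sigma_*^2$ by $O(\varepsilon)$, and (3.3) holds again.

*Step 2: the prior.* If $p>N$, place the largest $p-N$ spikes on the last coordinates, on which $Q$ does not depend. We may thus assume $p\le N$.

Put $u_k=f_k/(N-k)$ for $k<p$, $u_p=\tau$, and $d_j=u_j-u_{j-1}$. Then $u_k\ge t_k$ and
$$m_j=(N-j+1)d_j-u_j,\qquad w_k=(N-k+1)d_k-(N-k-1)d_{k+1}.\tag{3.4}$$

We claim that $0\le d_1\le\dots\le d_p$, and argue by induction on $k$. If $u_k=t_k$, convexity of $t$ and $u\ge t$ give $d_{k+1}\ge d_k$. Otherwise $w_k=0$, and (3.4) gives the same conclusion. (For $k=N-1$ it gives $d_k=0$, while $d_N\ge0$.)

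Since $d$ is increasing, $u_k\ge t_k$ and $u_p=t_p$, the vector $d$ is majorized by $(\theta_i)$. Moreover $\max_jd_j=O(1/N)$, by (3.4) in case (a) and by $d_j\le\theta_1$ in case (b). Lemma 4.5(a) provides a prior on $H_1(\mathbf h)$ whose mixture is within $o(1)$ of $\mathbb P_D$ in total variation, where $D=\operatorname{diag}(d)$.

*Step 3: the second moment.* Put
$$v=\tfrac12\operatorname{tr}A^2\operatorname{tr}D^2,\qquad Z=\tfrac12\operatorname{tr}(L^\top DL\,Q^\top AQ),\qquad F(x)=\min\{\exp(x-v/2),R\}.\tag{3.5}$$
By Lemma 4.5(b), the likelihood ratio of $Q$ is within $\varepsilon$ in $L^1$ of $\tilde\ell=\mathbb E_0[F(Z)\mid Q]$, once $R$ and $N$ are large. We have $\mathbb E_0\tilde\ell^{\,2}=\mathbb E\,F(Z)F(Z')$, where $Z'$ uses the same $Q$ and an independent copy $L'$.

By (3.4), the matrix $H$ of Lemma 4.6 has mean $\operatorname{diag}(m)$. Lemma 4.6 and Lemma 4.2(a), applied conditionally on $L,L'$, show that $(Z,Z')$ is asymptotically centred normal with variances $v$ and covariance $\sigma_*^2$. Hence
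$$\mathbb E_0\tilde\ell^{\,2}\le\exp(\sigma_*^2)+o(1).$$
Let $R\to\infty$ slowly. Since (3.3) holds at every level, Lemma 4.1 and (3.1) give the formula for $\beta_*$.

*Step 4: eigenvalue tests.* In case (a), $\sigma_F^2=b^2\tau^2/2+o(1)$. The statistic $V_p$ has asymptotic variance $2s(1-s)\gamma(1-\gamma)$ and shift $s(1-s)(1-\gamma)\tau$. It therefore attains the power $\Phi(\sigma_F-z_\alpha)$.

Conversely, the spectrum of $B$ is a function of $Q\Omega$, where $\Omega$ is an independent Haar matrix of order $p$. Repeat Step 3 with $(L\Omega,Q\Omega)$ in place of $(L,Q)$. The covariance of $Z$ and $Z'$ becomes
$$\frac{s(1-s)}{2N}\Big(\frac{N^2\tau^2}{p}-N\tau^2\Big)=\frac{b^2\tau^2}{2},\tag{3.6}$$
and Lemma 4.1 applies again. $\square$

**Proof of Theorem 2.2.** We begin with (ii). Put $x_0=\sqrt{\gamma(1-\kappa)}$. After division by $N^2h$, the obstacle at $k=xN$ tends to $(1-x)(x-x_0^2)_+\mathbf 1_{\{x\le\gamma\}}$. The tangent from the origin touches this parabola at $x_0$, and $x_0<\gamma$ precisely when $\kappa+\gamma>1$.

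The limiting majorant thus has slope $1+x_0^2-2\max(x,x_0)$ on $[0,\gamma]$ and slope $-\kappa\gamma$ on $(\gamma,1]$. Its energy is
$$\kappa^2\gamma(1-\gamma)+\frac{e^3(4\gamma-3e)}{3\gamma}.$$
The first term corresponds to $\sigma_F^2$, so Theorem 2.1 gives (ii).

For (i), take any sequence $\mathbf h$ of rank at most $q$.

*Step 1: the test.* If $\sum_i\theta_i\to\infty$, use Lemma 4.3(c). Otherwise let $a_k=\lim\sum_i\delta_i^k$. By Lemmas 4.2(b) and 4.4, the eigenvalue statistic
$$\sum_{k\le l}\frac{a_k}{2k}(Y_k-\mathbb E_0Y_k)$$
is asymptotically normal, with variance and shift both equal to $\sum_{k\le l}a_k^2/(2k)$. Letting $l\to\infty$ gives $\beta_F\ge\Phi(\sigma_F-z_\alpha)-o(1)$.

This settles the case $\lim\delta_1\ge1$. It remains to bound $\beta_*$ from above when $\lim\delta_1<1$ and $\sum_i\theta_i\le C$.

*Step 2: the prior.* Fix $r$, and take the following independent objects.

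- $\Psi$ is the random $p\times r$ frame of Lemma 4.7, with orthogonal complement $\Psi_\perp$.
- $\Xi$ has independent rows $\mathcal N(0,I+\theta_iA)$, $i\le r$. Write $\Xi=\sqrt N\,MU^\top$ with $M=(\Xi\Xi^\top/N)^{1/2}$, so that $U$ is a frame.
- $K_0$ is a Haar matrix of order $r$ times the square root of an independent $\mathrm{Wishart}_r(N,I)$ matrix.

Put $K=K_0M$ and
$$X=\Psi KU^\top+\Psi_\perp G=N^{-1/2}\Psi K_0\Xi+\Psi_\perp G.\tag{3.7}$$
Suppose that, given these objects, $G$ has law $\mathbb P_{\Theta'}$, where $\Theta'$ has spectrum $(\theta_i)_{i>r}$ and is independent of $\Xi$. Given $(\Psi,K_0,\Theta')$, the law of $X$ then belongs to $H_1(\mathbf h)$. So (3.7) defines a prior.

Now let $\tau=\sum_{i>r}\theta_i$, and set
$$d_j=\frac{\tau N(N-p)}{p(N-j)(N-j+1)},\qquad D=\operatorname{diag}(d),\qquad D'=\Psi_\perp^\top D\Psi_\perp.$$
This is the profile of Giri and Kiefer [9]. It satisfies $\operatorname{tr}D=\tau$, and $\mathbb E\,L^\top DL=(N\tau/p)I$ for a Bartlett factor.

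The hypothesis $\kappa+\gamma\le1$ is used only here: it gives $d_p\le(1+o(1))\tau/q$. The eigenvalues of $D'$ lie in $[0,d_p]$, and their sum lies in $[\tau-rd_p,\tau]$. Cap them at $\min(d_p,\tau/q)$, and then raise some of them, respecting the cap, until their sum is $\tau$. Call the result $D''$.

The eigenvalues have changed by $o(1)$ in $\ell^1$ and by $O(1/N)$ in $\ell^\infty$. Thus $\|D''-D'\|_F^2=o(1/N)$, and Pinsker's inequality shows that $\mathbb P_{D''}$ and $\mathbb P_{D'}$ are $o(1)$ apart.

A vector with entries in $[0,\tau/q]$ and sum $\tau$ is majorized by every nonnegative vector with sum $\tau$ and at most $q$ nonzero entries. Apply Lemma 4.5(a) in an eigenbasis of $D'$, noting that $\theta_{r+1}\le C/r$. At a cost $Cr^{-1/2}+o(1)$ in total variation, we may then take $G\sim\mathbb P_{D'}$.

Let $\mathbb P_1$ denote model (3.7) with $G$ standard Gaussian. By Lemma 4.5(b), the model with $G\sim\mathbb P_{D'}$ is approximated by $F(Z)\,\mathbb P_1$. Here $F$ and $v$ are as in (3.5), and
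$$Z=\tfrac12\operatorname{tr}(D'GAG^\top)=\tfrac12\operatorname{tr}(\hat HQ^\top AQ),\qquad\hat H=(L^\top\Psi_\perp D'\Psi_\perp^\top L\oplus0)-\tau I_N.$$
In the last trace, $Q$ is completed to an orthogonal matrix.

*Step 3: the likelihood ratio.* Put $W=Q^\top U$, $S=U^\top PU$ and $\omega=(\Psi,K,L,W)$. Then $U=QW$, and $S$ converges in probability to $S_0=\lim\operatorname{diag}(s+s(1-s)\theta_i)$.

Let $\varphi$ be the density of $U$ with respect to the Haar law. It depends only on $S$. Let $\nu,g,g_0$ be as in Lemma 4.7.

Rotations of $\mathbb R^N$ that fix $U$ preserve the law of $G$ and leave $\omega$ unchanged. So, given $(\omega,U)$, the frame $Q$ is uniform subject to $QW=U$. Under $\mathbb P_1$, the pair $(\omega,Q)$ therefore has law $g(\omega,S)\varphi(QW)\,\nu(d\omega)\,dQ$.

With $\varepsilon_N\to0$ slowly, define
$$\mathcal G=\{g\le R,\ g_0\le R,\ \|S-S_0\|\le\varepsilon_N\},\qquad\tilde\ell(Q)=\int\mathbf 1_{\mathcal G}\,g\,\varphi(QW)F(Z)\,\nu(d\omega).$$
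By Step 2 and Lemma 4.7, $\tilde\ell$ is arbitrarily close in $L^1$ to the likelihood ratio of the prior, if we take $r$, then $R$, then $N$ large.

*Step 4: two replicas.* We have $\mathbb E_0\tilde\ell^{\,2}=\int F(Z)F(Z')\,d\mu$, where
$$d\mu=\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}\,gg'\,\varphi(QW)\varphi(QW')\,\nu(d\omega)\,\nu(d\omega')\,dQ.$$
Under $dQ$, the pair $(QW,QW')$ consists of independent Haar frames conditioned on having overlap $\rho=W^\top W'$. In the notation of Lemma 4.8, Bayes' formula describes $\mu$ as follows.

1. Draw $(\omega,S)$ and $(\omega',S')$ independently from $\mathbb P_1$, and attach the weight $\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}\,\pi_{S,S'}(\rho)/\pi_N(\rho)$.
2. Draw $(U,U')$ as in Lemma 4.8, conditioned on $U^\top U'=\rho$.
3. Draw $Q$ uniformly subject to $QW=U$ and $QW'=U'$.

Before weighting, the law of $\rho$ given $(S,S')$, restricted to $\mathcal G\cap\mathcal G'$, has density at most $R^4\pi_p$. The $(U,U')$-marginal of $\mu$ is therefore at most $R^4(\pi_p/\pi_N)(U^\top U')$ times a mixture of the laws in Lemma 4.8.

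By part (a) of that lemma, $U^\top AU'\to0$ in $\mu$-measure, and we may restrict to $\|\sqrt N\rho\|\le x$ with an error that vanishes as $x\to\infty$. On this set the weight is bounded. Lemmas 4.7(b) and 4.8(b) give
$$\mu(1)\le\prod_{i,j\le r}(1-\delta_i\delta_j)^{-1/2}+o(1).\tag{3.8}$$

It remains to find the law of $(Z,Z')$. Since the weight is bounded, we may use any statement that holds in probability for independent replicas.

The law of $\omega$ is contiguous to $\nu$, under which $L$ is a Bartlett factor. Also $\hat H$ differs from the matrix $H$ of Lemma 4.6 by a matrix of bounded norm and rank at most $2r$. So the norm and trace estimates of that lemma hold for $\hat H$ and $\hat H'$. Padding $W$ and $W'$ with zeros, we also have
$$W^\top\hat HW=U^\top G^\top D'GU-\tau I=o_p(1),\qquad W'^\top\hat HW'=\tau(\gamma^{-1}-1)I+o_p(1).$$
The first holds because $GU$ is standard Gaussian. The second holds because $W'$ is independent of $\hat H$ and its law is contiguous to the Haar law in $\mathbb R^p$.

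Given $(\omega,\omega',U,U')$, the completed matrix $Q$ is fixed on $\operatorname{span}(W,W')$ and is a Haar isometry on the complement. Split $Z$ into the corresponding blocks.

- The fixed block contributes $a+o_p(1)$, where $a=\frac12\tau(\gamma^{-1}-1)\operatorname{tr}(S_0-sI)=\frac12b\tau\sum_{i\le r}\delta_i+o(1)$.
- The mixed blocks are finitely many bilinear forms of a Haar matrix in bounded vectors, so they are $o_p(1)$.
- Lemma 4.2(a) applies to the remaining block.

The same holds for $Z'$. Hence $(Z,Z')$ is conditionally asymptotically normal, with means $a$, variances $v$ and the covariance (3.6). Together with (3.8), this yields
$$\log\mathbb E_0\tilde\ell^{\,2}\le-\frac12\sum_{i,j\le r}\log(1-\delta_i\delta_j)+b\tau\sum_{i\le r}\delta_i+\frac{b^2\tau^2}2+o(1)\le\sigma_F^2+o(1).$$
A diagonal argument in $r$ and $R$, followed by Lemma 4.1 and (3.1), completes the proof. $\square$

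**Proof of Theorem 2.3.** Let $\theta=h/(1+sh)\asymp\min(h,1)$. Let $A_0$ be the compression of $A$ to a uniformly random subspace of dimension $q_0$. The fourth moments of a Haar frame give $\mathbb E\operatorname{tr}A_0^2\le Cq_0^2/N$.

Suppose that $\varrho$ is bounded. Take $\Theta$ diagonal, with the spikes on the last $q$ coordinates. Then $Q$ is determined by the first $N-q_0$ rows, which have the null law, and by the projections of the next $q_0$ rows onto their orthogonal complement. Conditionally, these projections are independent $\mathcal N(0,I+\theta A_0)$ vectors.

Here $\theta^2q_0^2/N\le C\varrho^{4/3}N^{-1/3}\to0$, so $\|\theta A_0\|\le1/2$ with probability tending to one. On this event, the conditional relative entropy of the null with respect to the alternative is at most $q_0\theta^2\operatorname{tr}A_0^2=O_p(\varrho^2)$. The null is therefore contiguous to the alternative, and (3.1) gives $\limsup\beta_*<1$. If $\varrho\to0$, Pinsker's inequality gives $\beta_*\to\alpha$.

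Now let $\varrho\to\infty$, so that $q_0\to\infty$. Put $k=N-\lfloor q_0/2\rfloor$. Under $H_0$, the statistic $\sqrt{N/q_0}\,V_k$ is centred and has bounded variance, by (4.1).

Under the alternative, at least $\lceil q_0/2\rceil$ eigenvalues of $\Theta_k$ equal $\theta$, by interlacing. Fix $x>0$. By Lemma 4.3(a), we may lower these eigenvalues to $xN^{1/2}q_0^{-3/2}$ and the others to zero. We may also take $\Theta_k$ diagonal, with the spikes last.

Condition on the first $N-q_0$ rows, and put $A'=\sqrt{N/q_0}\,A_0$. With probability tending to one, $\|A'\|\le C$, by concentration on the sphere and a net. Haar moments and (4.1) give $\operatorname{tr}A'=O_p(1)$ and $\operatorname{tr}A'^2/q_0\to s(1-s)$ in probability.

Apply Lemma 4.3(b) in $\mathbb R^{q_0}$, with $\lceil q_0/2\rceil$ rows and $\Theta=(x/q_0)I$. The statistic is shifted by $s(1-s)x/4+o_p(1)$. As $x$ is arbitrary, the power tends to one. $\square$

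## 4 Some technical lemmas

**Lemma 4.1.** *Let $\ell_N$ be likelihood ratios whose Neyman–Pearson powers satisfy $\liminf\beta_N(\alpha)\ge\Phi(\sigma-z_\alpha)$ for all $\alpha$. Suppose that $\mathbb E_0|\ell_N-\tilde\ell_N|\to0$ and $\limsup\mathbb E_0\tilde\ell_N^{\,2}\le\exp(\sigma^2)<\infty$. Then $\beta_N(\alpha)\to\Phi(\sigma-z_\alpha)$.*

**Proof.** The $\ell_N$ are uniformly integrable. Any weak limit $\Lambda$ under the null has $\mathbb E\Lambda=1$ and $\mathbb E\Lambda^2\le\exp(\sigma^2)$. Along that subsequence $\beta_N\to\beta$, where $\beta'$ is the decreasing rearrangement of $\Lambda$.

Let $\beta_\sigma(\alpha)=\Phi(\sigma-z_\alpha)$. This function is concave, and $\int_0^1\beta_\sigma'^2=\exp(\sigma^2)$. Integration by parts gives
$$\int\beta_\sigma'(\beta'-\beta_\sigma')=\int(\beta-\beta_\sigma)(-\beta_\sigma'')\ge0.$$
The boundary term at zero vanishes because $\beta(\alpha)\le C\sqrt\alpha$. Hence $\int(\beta'-\beta_\sigma')^2\le\int\beta'^2-\int\beta_\sigma'^2\le0$. $\square$

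For $\gamma<1$, put $c_0=s+\gamma-2s\gamma$ and $c_1=\gamma b$. With $\mathsf T_k$ the Chebyshev polynomials, define
$$Y_k=2\operatorname{tr}\mathsf T_k\Big(\frac{B-c_0I}{2c_1}\Big).$$

**Lemma 4.2.** *(a) Let $Q$ be a Haar orthogonal matrix of order $N$. Let $A',M_1,\dots,M_l$ be symmetric with bounded norms, with $\operatorname{tr}A'=O(1)$ and $\operatorname{tr}M_i=o(N)$. The variables $\frac12\operatorname{tr}(M_iQ^\top A'Q)$ are asymptotically jointly centred normal, with covariances $\operatorname{tr}(M_iM_j)\operatorname{tr}A'^2/(2N^2)$.*

*(b) Under $H_0$, the variables $Y_k-\mathbb E_0Y_k$ converge jointly to independent $\mathcal N(0,2k)$ variables.*

Such results are known [7, 25]. We give a proof by the method of [15], which covers all the aspect ratios needed here.

**Proof.** Let $\partial_{ij}$ differentiate along $Q\mapsto Q\exp(tJ_{ij})$, where $J_{ij}=\mathbf e_i\mathbf e_j^\top-\mathbf e_j\mathbf e_i^\top$. Put $\mathcal L=\sum_{i<j}\partial_{ij}^2$ and $\Gamma(\xi,\xi')=\sum_{i<j}\partial_{ij}\xi\,\partial_{ij}\xi'$. Integration by parts and the Poincaré inequality on $SO(N)$ read
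$$\mathbb E\,\xi'\mathcal L\xi=-\mathbb E\,\Gamma(\xi,\xi'),\qquad\operatorname{Var}\xi\le\frac CN\,\mathbb E\,\Gamma(\xi,\xi).\tag{4.1}$$

Suppose that centred variables $\xi_k$ with bounded variances satisfy, in $L^1$ and for constants $\lambda_k>0$,
$$\mathcal L\xi_k=-2N\lambda_k\xi_k+o(N),\qquad\Gamma(\xi_k,\xi_l)=2N\lambda_kC_{kl}+o(N).$$
By (4.1), their characteristic function satisfies $\partial_k\chi(x)=-\sum_lC_{kl}x_l\chi(x)+o(1)$. So they converge to $\mathcal N(0,(C_{kl}))$. We check this criterion using $\sum_{i<j}J_{ij}MJ_{ij}=M^\top-(\operatorname{tr}M)I$.

(a) For $\tilde A=Q^\top A'Q$ we get $\mathcal L\tilde A=-2N\tilde A+2(\operatorname{tr}A')I$, and
$$\Gamma(\operatorname{tr}M_i\tilde A,\operatorname{tr}M_j\tilde A)=4\operatorname{tr}(M_iM_j\tilde A^2)-4\operatorname{tr}(M_i\tilde AM_j\tilde A).$$
Bounded matrices conjugated by a Haar matrix are asymptotically free from bounded deterministic ones [4]. The right side is therefore $4\operatorname{tr}(M_iM_j)\operatorname{tr}A'^2/N+o(N)$. The means $\operatorname{tr}M_i\operatorname{tr}A'/N$ tend to zero.

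(b) Let $z=c_0+c_1(\zeta+\zeta^{-1})$, with $\zeta$ on a small circle, and let $\mathcal R_z=(z-B)^{-1}$. Then
$$\mathcal D(z):=\log\det(z-B)=p\log(c_1/\zeta)-\sum_{k\ge1}Y_k\zeta^k/k,\tag{4.2}$$
and direct differentiation gives
$$\tfrac12\mathcal L\mathcal D=N\operatorname{tr}B\mathcal R_z-T\operatorname{tr}\mathcal R_z-\operatorname{tr}(B\mathcal R_z)\operatorname{tr}\{(I-B)\mathcal R_z\}-\operatorname{tr}\{B(I-B)\mathcal R_z^2\}.$$
Each trace has bounded variance by (4.1). Taking expectations shows that any limit $\eta$ of $(z-1)p^{-1}\operatorname{tr}B\mathcal R_z$ solves Wachter's equation
$$z(s-\eta)=(1-\eta)(s-\gamma\eta).\tag{4.3}$$
The root that stays bounded as $z\to\infty$ is $\eta=s-b\zeta$.

Now linearize in $\operatorname{tr}\mathcal R_z=\partial_z\mathcal D$, using $\operatorname{tr}B\mathcal R_z=z\operatorname{tr}\mathcal R_z-p$. This gives
$$\mathcal L\mathcal D=-2N(s+\gamma-z-2\gamma\eta)\,\partial_z(\mathcal D-\mathbb E\mathcal D)+o(N)=-2N\zeta\,\partial_\zeta(\mathcal D-\mathbb E\mathcal D)+o(N).$$
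Partial fractions give
$$\frac{\Gamma(\mathcal D(z),\mathcal D(z'))}N=\frac4N\operatorname{tr}\{B(I-B)\mathcal R_z\mathcal R_{z'}\}\to4\gamma\,\frac{\eta'-\eta}{z'-z}=\frac{4\zeta\zeta'}{1-\zeta\zeta'}.$$
Extracting coefficients in (4.2) verifies the criterion with $\lambda_k=k$ and $C_{kl}=2k\mathbf 1_{\{k=l\}}$. $\square$

**Lemma 4.3.** *(a) The law of $V_k$ depends only on the eigenvalues of $\Theta_k$, and is stochastically increasing in each of them.*

*(b) Let $p\le(1-\varepsilon)N$. Let $A$ be any symmetric matrix with $\|A\|\le C$, $\operatorname{tr}A=o(N)$ and $\operatorname{tr}A^2/N\to a$. Let $\Theta\succeq0$ satisfy $\operatorname{tr}\Theta\le C$ and $\|\Theta\|\to0$. Put $X=(I+\Theta\otimes A)^{1/2}G$, with $G$ standard Gaussian. There are events $\mathcal E$ of probability tending to one such that*
$$\max_{k\le p}\ \mathbb E\,\mathbf 1_{\mathcal E}\,\big|V_k(X)-V_k(G)-a(1-k/N)\operatorname{tr}\Theta_k\big|\to0.$$

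*(c) If $\gamma<1$ and $\sum_i\theta_i\to\infty$, the test that rejects for large $V_p$ has power tending to one.*

**Proof.** (a) This is the monotonicity property of [1]. Restrict to the first $k$ variables and take $\Sigma_2=I$. With $\mathcal W_1,\mathcal W_2$ the two Wishart matrices,
$$V_k=(1-s)k-\operatorname{tr}\{\mathcal W_2(\mathcal W_1+\mathcal W_2)^{-1}\},$$
which increases with $\mathcal W_1$. Since $\mathcal W_2$ is orthogonally invariant, $\mathcal W_1$ may be replaced by the diagonal matrix of its ordered eigenvalues. The nonzero ones are those of $G_0^\top\Sigma_1G_0$, with $G_0$ standard Gaussian, and these increase with $\Sigma_1$.

(b) Let $\mathcal E$ be the event that the singular values of $G/\sqrt N$ lie in $[C^{-1},C]$. On $\mathcal E$ we have $\|X-G\|_F\le C\sqrt N\|\Theta\|_F$, and $X-G-\frac12\Theta GA$ has trace norm at most $C\sqrt N\|\Theta\|_F^2$. Note that $\|\Theta\|_F\to0$.

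Write $V_k=\operatorname{tr}\{(X_kX_k^\top)^{-1}X_kAX_k^\top\}$, where $X_k$ consists of the first $k$ rows. Between $G$ and $X$, its first derivative in a direction $\dot X$ is at most $CN^{-1/2}$ times the trace norm of $\dot X$. Its second derivative is at most $C\|\dot X\|_F^2/N$. Taylor's formula gives, uniformly in $k$,
$$V_k(X)-V_k(G)=\operatorname{tr}(\Theta\mathcal H_k)+o(1),\qquad\mathcal H_k=GA(I-\Pi_k)AG_k^\top(G_kG_k^\top)^{-1}(I_k,0).$$
Here $\Pi_k$ is computed from $G$, and $\|\mathcal H_k\|\le C$ on $\mathcal E$.

Since $\operatorname{tr}\Theta\le C$, it suffices to show that, uniformly over unit vectors $x=(x',x'')\in\mathbb R^k\times\mathbb R^{p-k}$,
$$x^\top\mathcal H_kx=a(1-k/N)\|x'\|^2+o_p(1).$$
Given $G_k$, the term involving $x''$ is centred Gaussian with variance $O(1/N)$.

For $k\le N^{1/4}$, the leading block of $\mathcal H_k$ is $aI+o_p(1)$ in norm. Indeed $G_kA^jG_k^\top/N$ is within $o_p(1)$ of $I$, $0$ and $aI$ for $j=0,1,2$.

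For larger $k$, the law of the leading block is invariant under orthogonal conjugation. Its quadratic form is therefore
$$\|x'\|^2k^{-1}\operatorname{tr}\{A(I-\Pi_k)A\Pi_k\}+O_p(k^{-1/2}).$$
This trace has mean $ak(1-k/N)+o(k)$, and has bounded variance by (4.1).

(c) For fixed $x$, part (a) allows us to replace $\theta_i$ by $x\theta_i/\sum_j\theta_j$. By (b), the tight null statistic is then shifted by $s(1-s)(1-\gamma)x$. Let $x\to\infty$. $\square$

**Lemma 4.4.** *If $\gamma<1$ and $\sum_i\theta_i\le C$, the null and the alternative can be coupled so that each $Y_k$ changes by $\sum_i\delta_i^k+o_p(1)$.*

See [6] for such mean shifts in the one-sample problem.

**Proof.** Take $\Theta$ diagonal and switch on the spikes one row at a time. The current row is $x=(I+uA)^{1/2}\mathbf g$, with $\mathbf g$ standard Gaussian and $0\le u\le\theta_i$. Let $Q_-$ and $B_-$ be computed from the other rows, and put $\Pi^\perp=I-Q_-Q_-^\top$. By the Schur complement formula,
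$$\mathcal D(z)=\log\det(z-B_-)+\psi(u),\qquad\psi(u)=\log\frac{x^\top\mathcal Mx}{x^\top\Pi^\perp x},$$
where
$$\mathcal M=(z-P)-(z-P)Q_-(z-B_-)^{-1}Q_-^\top(z-P).$$
We have $\mathcal M=\Pi^\perp\mathcal M\Pi^\perp$, and $\|\mathcal M-z\Pi^\perp\|\le2$ for large $|z|$. So $\psi-\log z$ is bounded. For $u\le1/2$ we also have $|\psi'(u)|\le C\|\mathbf g\|/\|\Pi^\perp x\|$, which is bounded in $L^2$.

Only boundedly many $\theta_i$ exceed $1/2$. At every stage, the total change of $\mathcal D$ is therefore $O_p(1)$, uniformly for large $|z|$. Hence $B_-$ always obeys the law (4.3). It follows that $\operatorname{tr}A\Pi^\perp=o_p(N)$ and
$$N^{-1}\operatorname{tr}P\mathcal M\to(z-1)(s-\gamma\eta),\qquad N^{-1}\operatorname{tr}(I-P)\mathcal M\to z\{1-s-\gamma(1-\eta)\}.$$
By (4.3), these limits are in the ratio $\eta:(1-\eta)$. Thus $\operatorname{tr}A\mathcal M/\operatorname{tr}\mathcal M\to\eta-s=-b\zeta$.

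The quadratic forms in $\psi$ and $\psi'$ are within $O_p(\sqrt N)$ of their conditional means. Use $\psi'$ when $\theta_i\le1/2$, and $\psi$ itself otherwise. We obtain
$$\psi(\theta_i)-\psi(0)=\log(1-\delta_i\zeta)+\theta_i\,o(1)$$
in $L^1$, uniformly in $i$ and in $\zeta$ on the circle. Sum over $i$ and extract coefficients in (4.2). $\square$

**Lemma 4.5.** *Let $d$ be majorized by $(\theta_i)$, with $\max_jd_j\le C/N$ and $\sum_i\theta_i\le C$. Put $D=\operatorname{diag}(d)$, and let $v,Z,F$ be as in (3.5).*

*(a) Some mixture of laws $\mathbb P_\Theta$ with $\operatorname{spec}\Theta=(\theta_i)$ is within $C'\sqrt{\theta_1}$ of $\mathbb P_D$ in total variation.*

*(b) The ratio $d\mathbb P_D/d\mathbb P_0$ is bounded in $L^2(\mathbb P_0)$, and $\lim_{R\to\infty}\limsup_N\mathbb E_0|d\mathbb P_D/d\mathbb P_0-F(Z)|=0$.*

**Proof.** For (a) we may assume that $\theta_1$ is small. The Schur–Horn theorem [14] gives a symmetric matrix $\Theta^0$ with diagonal $d$ and spectrum $(\theta_i)$. Let $\Theta_{jk}=\epsilon_j\epsilon_k\Theta^0_{jk}$, with independent random signs $\epsilon_j$.

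Write $\ell_\Theta=d\mathbb P_\Theta/d\mathbb P_0$. Gaussian integration gives $\mathbb E_0\ell_\Theta\ell_{\Theta'}=\det(I-\Theta\Theta'\otimes A^2)^{-1/2}$. For $0\preceq\Theta,\Theta'\preceq\theta_1I$, the logarithm of this quantity lies between $y$ and $y/(1-\theta_1^2)$, where $y=\frac12\operatorname{tr}A^2\operatorname{tr}\Theta\Theta'$.

For the pairs $(D,D)$ and $(\Theta,D)$ we have $y=v$. For independent $\Theta,\Theta'$, the variable $y-v$ is distributed as $\sum_{j\ne k}c_{jk}\epsilon_j\epsilon_k$, where
$$\|c\|_F^2\le N^2\sum_{j,k}(\Theta^0_{jk})^4\le N^2(\max_jd_j)^2\|\Theta^0\|_F^2\le C\theta_1.$$
Such a chaos satisfies $\mathbb E\exp(\sum_{j\ne k}c_{jk}\epsilon_j\epsilon_k)\le\exp(C\|c\|_F^2)$ when $\|c\|_F$ is small [19]. Expanding the square gives $\mathbb E_0(\mathbb E_\epsilon\ell_\Theta-\ell_D)^2\le C\theta_1$, which proves (a).

For (b), the same determinant formula bounds $\mathbb E_0\ell_D^2$. The matrix $D\otimes A$ is traceless, has norm $O(1/N)$, and has squared Frobenius norm $2v$. Expanding the Gaussian density gives $\log\ell_D=Z-v/2+o_p(1)$, and (b) follows. $\square$

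**Lemma 4.6.** *Let $p\le N$, let $L,L'$ be independent Bartlett factors, and let $D=\operatorname{diag}(d)$ with $0\le d_j\le C/N$. Put $H=(L^\top DL\oplus0)-(\operatorname{tr}D)I_N$, and define $H'$ likewise. Then $\|H\|\le C'$ with probability tending to one, and*
$$\operatorname{tr}H=o_p(N),\qquad\operatorname{tr}H^2=N^2\operatorname{tr}D^2+o_p(N),\qquad\operatorname{tr}HH'=\|\mathbb EH\|_F^2+o_p(N).$$
*The matrix $\mathbb EH$ is diagonal, with entries $(N-j+1)d_j-\sum_{i\le j}d_i$, where $d_j=0$ for $j>p$.*

**Proof.** The mean follows from the law of the entries of $L$. The matrix $L^\top DL$ has the spectrum of $DLL^\top$, and $LL^\top$ is Wishart. The norm bound and the first two traces are therefore the usual Wishart estimates.

The rows $L_i$ of $L$ are independent. For fixed symmetric $M$,
$$\operatorname{Var}(L_iML_i^\top)\le C(\|M\|_F^2+N\|M\mathbf e_i\|^2).$$
Hence $\operatorname{Var}\operatorname{tr}(MH)\le C\|M\|_F^2/N$. Apply this conditionally with $M=H'$, and then to $H'$ with $M=\mathbb EH$. $\square$

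**Lemma 4.7.** *Let $\gamma<1$. Let $\tilde\Psi$ have independent rows $x_j\sim\mathcal N(0,\varsigma_jI_r)$, where $\varsigma_j=(N-p)/\{(N-j)(N-j+1)\}$, and put $\Psi=\tilde\Psi(\tilde\Psi^\top\tilde\Psi)^{-1/2}$. In the model $\mathbb P_1$, let $\nu$ be the law that $\omega$ has when $K$ is replaced by $K_0$.*

*(a) Under $\nu$, $L$ is a Bartlett factor and $W$ has a density $g_0$ with respect to the Haar law. Under $\mathbb P_1$, the law of $\omega$ given $U$ has a density $g(\omega,S)$ with respect to $\nu$. Both $g(\omega,S)$ and $g_0(W)$ are $O_p(1)$ under $\mathbb P_1$.*

*(b) For independent copies under $\mathbb P_1$, the matrix $\sqrt p\,W^\top W'$ converges in law to a standard Gaussian $r\times r$ matrix.*

**Proof.** (a) By rotation invariance of $G$, the law of $\omega$ given $(K,\Xi)$ depends only on $K$. To study $\nu$ we may therefore take $U$ Haar. Then $K_0U^\top$ is standard Gaussian, so $X$ is standard Gaussian and independent of $\Psi$.

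The identity $\Psi^\top X=K_0U^\top$ gives $L^\top\Psi=WK_0^\top$. Multiplying $K_0$ and $U$ on the right by the same orthogonal matrix preserves both their law and $X$. So $W$ is a uniformly random frame of the column space of $L^\top\tilde\Psi$.

Row $j$ of $L^\top\tilde\Psi$ is $\sum_{i\ge j}L_{ij}x_i$. Condition on $L_{jj}$, on the $x_i$ with $i>j$, and on the columns of $L$ after the $j$th. This determines the later rows, and row $j$ is then $\mathcal N(0,C_j)$, where
$$C_j=L_{jj}^2\varsigma_jI+\sum_{i>j}x_ix_i^\top.$$
The choice of $\varsigma_j$ makes $\mathbb EC_j=I$. Since $\varsigma_j\asymp1/N$, we also have $\mathbb E\|C_j-I\|_F^4=O(N^{-2})$.

Use the chain rule and convexity of relative entropy, together with $y-1-\log y\le(y-1)^2/y$. The entropy of $L^\top\tilde\Psi$ relative to a standard Gaussian matrix is then at most
$$\sum_{j\le p}\mathbb E\,\frac{\|C_j-I\|_F^2}{2L_{jj}^2\varsigma_j}=O(1).$$
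A standard Gaussian matrix has a uniformly distributed column space. So $W$ has bounded entropy relative to the Haar law, and $g_0(W)=O_p(1)$ under $\nu$.

Given $\Xi$, the law of $K$ is left orthogonally invariant, and $K^\top K\sim\mathrm{Wishart}_r(N,M^2)$. The conditional entropy of $\omega$ relative to $\nu$ is thus
$$\tfrac N2(\operatorname{tr}M^2-r-\log\det M^2)=O_p(1),$$
because $M^2=I+O_p(N^{-1/2})$. Hence the law of $(\omega,U)$ is contiguous to $\nu\otimes\operatorname{law}(U)$, which gives both bounds under $\mathbb P_1$. Invariance of the law of $\Xi$ under rotations within each sample shows that $g$ depends on $U$ only through $S$.

(b) By (a), the density of $W$ with respect to the Haar law is uniformly integrable. It thus suffices to show that, for each fixed $r\times r$ matrix $y$, the kernel
$$\mathcal K(W,W')=\exp\{\mathrm i\sqrt p\operatorname{tr}(y^\top W^\top W')\}-\exp(-\|y\|_F^2/2)$$
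tends to zero in operator norm on $L^2(\mathrm{Haar})$. For independent Haar frames,
$$\|\mathcal K\|^4\le\mathbb E_{W_1,W_2}\big|\mathbb E_{W'}\mathcal K(W_1,W')\overline{\mathcal K(W_2,W')}\big|^2.$$
Since $W_1^\top W_2\to0$ in probability, $\sqrt p\,W_1^\top W'$ and $\sqrt p\,W_2^\top W'$ are conditionally asymptotically independent standard Gaussian matrices. So the right side tends to zero. $\square$

The overlap of two independent Haar $r$-frames in $\mathbb R^l$ has the density [8]
$$\pi_l(\rho)=c_l\det(I-\rho\rho^\top)^{(l-2r-1)/2}\mathbf 1_{\{\|\rho\|<1\}},\qquad c_l\sim(l/2\pi)^{r^2/2}.$$
We use the same notation for real $l$.

**Lemma 4.8.** *Let $\gamma<1$, $\lim\delta_1<1$, and $S,S'\to S_0$. Let $U,U'$ be independent uniform frames subject to $U^\top PU=S$ and $U'^\top PU'=S'$, and let $\pi_{S,S'}$ be the density of $U^\top U'$.*

*(a) The matrices $\sqrt N\,U^\top U'$ and $\sqrt N\,U^\top PU'$ are tight, and $(\pi_p/\pi_N)(U^\top U')$ is uniformly integrable.*

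*(b) The function $x\mapsto(\pi_{S,S'}/\pi_N)(x/\sqrt N)$ converges locally uniformly. When $x$ has independent $\mathcal N(0,1/\gamma)$ entries, the limit has mean $\lim\prod_{i,j\le r}(1-\delta_i\delta_j)^{-1/2}$.*

**Proof.** With independent $\rho_1\sim\pi_T$ and $\rho_2\sim\pi_n$, we can write
$$\rho=U^\top U'=S^{1/2}\rho_1S'^{1/2}+(I-S)^{1/2}\rho_2(I-S')^{1/2}.\tag{4.4}$$
The first summand is $U^\top PU'$, so tightness is immediate.

After multiplication by $\sqrt N$, the density of the first summand converges uniformly to a Gaussian density, and the second summand converges in law. So the density of $\sqrt N\rho$ converges uniformly to that of independent $\mathcal N(0,v_{ij})$ entries, where $v_{ij}=\lim\{1+s(1-s)\theta_i\theta_j\}$. The Gaussian integral in (b) equals $\prod_{i,j}\{v_{ij}-(v_{ij}-1)/\gamma\}^{-1/2}$, which is the stated product.

For uniform integrability, view (4.4) as a linear map of $(\rho_1,\rho_2)$, extended to complex matrices. It compresses $\rho_1\oplus\rho_2$ between two isometries, so $\|\rho\|\le\max(\|\rho_1\|,\|\rho_2\|)$.

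Next, $(1-\gamma)v_{ij}=1-\gamma+\gamma\lim\delta_i\delta_j<1$. Apply Cauchy–Schwarz to each entry of (4.4), in eigenbases of $S$ and $S'$. For some $\varepsilon>0$ and all large $N$, this gives the case $k=1$ of the Schatten norm inequality
$$(N-p)\|\rho\|_{2k}^{2k}\le(1-\varepsilon)\big(T\|\rho_1\|_{2k}^{2k}+n\|\rho_2\|_{2k}^{2k}\big).$$

By the noncommutative Riesz–Thorin theorem [18], a map of norm at most $a$ on $L^2$ and at most $1$ on $L^\infty$ has norm at most $a^{1/k}$ on $L^{2k}$. With the trace $T\operatorname{tr}\oplus\,n\operatorname{tr}$ on the domain, this proves the inequality for all $k\ge1$.

Divide by $k$ and sum over $k$. For $\psi(\rho)=-\log\det(I-\rho\rho^\top)$, we obtain
$$(N-p)\psi(\rho)\le(1-\varepsilon)\{T\psi(\rho_1)+n\psi(\rho_2)\}.$$
Since $\pi_p/\pi_N=(c_p/c_N)\exp\{(N-p)\psi/2\}$, it follows that
$$\mathbb E\,(\pi_p/\pi_N)(\rho)^{1+\varepsilon}\le C\,\frac{c_T\,c_n}{c_{\varepsilon^2T}\,c_{\varepsilon^2n}}=O(1).\qquad\square$$

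The standard bounds on Gaussian singular values, quadratic forms and nets used above can be found in [20].
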